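# A Short Proof of the Optimal Ratio for the Online Removable Knapsack Problem with Integer-Sized Unweighted Items

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the online removable knapsack problem, items arrive one at a time, and the player may throw packed items away to make room. Fujiwara, Hanji, and Yamamoto determined the best competitive ratio of deterministic algorithms when the capacity is a positive integer $N$, all sizes are integers, and values equal sizes. We give a short, self-contained proof of their theorem for every $N$. Our algorithm has one integer threshold and uses no size classes. Its analysis holds for every threshold from $0$ to $N$, so there are no side conditions to verify. The formula follows by evaluating one upper bound and one lower bound at neighboring integers.

**key words:** online algorithm, removable knapsack, competitive analysis, golden ratio.

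## 1. Introduction

The online removable knapsack problem was introduced by Iwama and Taketomi [1]. A player sees items in sequence and maintains a packing whose total size is within a given capacity. Any item may be discarded, on arrival or later, but it never comes back. We consider *unweighted* items, whose values equal their sizes, and deterministic algorithms.

The competitive ratio of an algorithm is the worst-case ratio of the offline optimum to the value that the algorithm obtains. Let $R$ be the infimum of this quantity over all algorithms, and put $\Phi=(\sqrt5-1)/2$. The following result is quoted only as background.

**Theorem 1** ([1]). *For unweighted items of arbitrary real size, $R=1/\Phi$.*

Fujiwara, Hanji, and Yamamoto [2] found the exact value of $R$ when the capacity and the sizes are integers. Their upper bound adapts the algorithm of [1], which has four size classes, and imports from [1] a sufficient condition on the class boundaries. To verify this condition, they partition the capacities $N\ge5$ into three sets and give separate treatments of $N\le4$ and $N=5,7,9$. The whole proof takes thirteen lemmas.

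### 1.1 Our Contribution

We give a simpler proof of the main theorem of [2].

**Theorem 2** ([2]). *Let the capacity $N$ be any positive integer. For deterministic algorithms and integer-sized unweighted items,*

$$
R=\max\left\{\frac{N}{\lceil N\Phi\rceil+1},\ \min\left\{\frac{N}{\lceil N\Phi\rceil},\ \frac{\lceil N\Phi\rceil}{N-\lceil N\Phi\rceil+1}\right\}\right\},
$$

*and some algorithm attains this ratio.*

The proof consists of a lower bound (Lemma 1 in Section 3), an upper bound (Lemma 2 in Section 4), and a short calculation. It relies on no outside result.

The simplification comes from the algorithm. When the knapsack overflows, it drops the smallest items if doing so leaves more than a threshold, and otherwise it drops the largest item. One claim about this rule gives a bound for every threshold at once.

*Note.* The last numerator in Theorem 2 is $\lceil N\Phi\rceil$, as in Lemma 2 and the definition of $\alpha_N$ in [2]. Our copy of [2] shows $N$ at that position in the main theorem. We read this as a misprint, since for $N=40$ it would give $8/5$, whereas Section 4.2 of [2] gives $25/16$.

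### 1.2 Related Works

Our lower bound uses the inputs of [1] and [2], with the first size left as a parameter. The ideas of freezing a sufficiently full knapsack and of keeping the smaller of two conflicting items are due to [1].

The closest upper-bound proof that we know is by Han, Kawase, Makino, and Yokomaku [3, Theorem 6.2]. They extend the algorithm of [1] to a knapsack with a buffer, for real sizes. Their algorithm has three size classes and freezes as soon as some available feasible subset reaches a threshold. Until then it keeps the smallest medium item and packs small items greedily. Their proof needs any two medium items that fit together to reach the threshold, and it excludes the loss of a small item by a four-case argument. Our proof needs neither step. Our closing estimate, in which the small items contribute the same term to both sides, extends theirs from one medium item to any number.

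Retaining the smallest items of a size range and comparing with the optimum by counting also appears in [3, Claim 5.1] and [4]. The observation that an overflow by a small item leaves a nearly full knapsack is standard; see [4], [5]. Dropping the largest item on overflow is familiar from the Moore–Hodgson scheduling rule [6]. Our contribution is to combine these ideas into a rule whose analysis holds for all thresholds, and to derive Theorem 2 from it.

## 2. Preliminaries

Fix a positive integer $N$. For integers $t$, define

$$
f(t)=\frac Nt\quad(t\ge1),\qquad g(t)=\frac{t}{N+1-t}\quad(0\le t\le N).
$$

### 2.1 Problem Statement

An input $\sigma$ is a non-empty finite sequence of items. Each item $u$ has a size $|u|\in\{1,\dots,N\}$, and $|P|$ denotes the total size of a set $P$ of items. The knapsack $B$ is initially empty. When $u$ arrives, the player replaces $B$ by a subset of $B\cup\{u\}$ of total size at most $N$, without knowing whether or how the input continues.

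Of two items of equal size, we regard the earlier as the smaller. Thus "smallest" and "largest" always refer to one fixed total order on the items.

### 2.2 Evaluation of Algorithms

For a deterministic online algorithm $ALG$, let $ALG(\sigma)$ be the final value of $|B|$. Let $OPT(\sigma)$ be the largest total size, not exceeding $N$, of a set of items of $\sigma$. We write

$$
R_{ALG}=\sup_\sigma\frac{OPT(\sigma)}{ALG(\sigma)},\qquad R=\inf_{ALG}R_{ALG},
$$

where a zero denominator gives $\infty$. Clearly $R\ge1$.

## 3. Lower Bound

**Lemma 1.** *For every integer $t$ with $1\le t\le N$, we have $R\ge\min\{f(t),g(t)\}$.*

*Proof.* If $2t-1\le N$, then $g(t)\le1\le R$. So assume $2t-1>N$, which implies $t\ge2$. Give any algorithm an item of size $t$ and then an item of size $N+1-t$. It cannot keep both.

If it does not now hold the first item, end the input. The ratio is at least $t/(N+1-t)=g(t)$.

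Otherwise it has lost the second item, and we give a last item of size $t-1$. The second and third items fill the knapsack exactly. The first and third do not fit together, so the algorithm obtains at most $t$. The ratio is at least $N/t=f(t)$. $\square$

## 4. Upper Bound

We prove the following bound for Algorithm $A_t$, which is defined in Section 4.1.

**Lemma 2.** *For every integer $t$ with $0\le t\le N$, we have $R_{A_t}\le\max\{f(t+1),g(t)\}$.*

### 4.1 An Algorithm with One Threshold

> **Algorithm $A_t$.** When item $u$ arrives, let $P=B\cup\{u\}$. Let $C$ be the set that would remain if the smallest item were repeatedly removed from $P$ as long as the total size exceeds $N$.
>
> (a) If $|C|>t$, set $B\leftarrow C$ and *freeze*, that is, reject all later items.
>
> (b) Otherwise, keep all of $P$ if $|P|\le N$, and all of $P$ except its largest item if $|P|>N$.

One removal suffices in (b), because the largest item of $P$ has size at least $|u|$, and $|P|-|u|\le N$.

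### 4.2 Analysis for Every Threshold

*Proof of Lemma 2.* Fix an input $\sigma$. If $A_t$ freezes, it obtains at least $t+1$, and the ratio is at most $f(t+1)$. Suppose that it never freezes. Then every item has size at most $t$, because $C$ always contains the largest item of $P$.

Call an item *small* if its size is at most $N-t$, and *large* otherwise. Let $s$ be the total size of the small items of $\sigma$, and let $m$ be the number of large items in an optimal packing. Let $Q$ consist of all small items and the $m$ smallest large items of $\sigma$. The large items of $Q$ fit into the knapsack together, since some $m$ large items do.

We claim that *no item of $Q$ is ever discarded*. Such an item would be the largest item of a set $P$ with $|P|>N$. As $Q$ is an initial segment of the order, $P\subseteq Q$. Hence the large items of $P$ fit together, and only small items are removed in forming $C$. The last removal starts from a total above $N$, so

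$$
|C|>N-(N-t)=t.
$$

The algorithm would then freeze, a contradiction.

By the claim and the choice of $m$,

$$
A_t(\sigma)\ge |Q|\ge s+m(N+1-t),\qquad OPT(\sigma)\le s+mt.
$$

The ratio is therefore at most $\max\{1,g(t)\}$. This is at most $\max\{f(t+1),g(t)\}$, because $f(t+1)\ge1$ for $t<N$ and $g(N)\ge1$. $\square$

### 4.3 Choosing the Threshold

*Proof of Theorem 2.* Let $k=\lceil N\Phi\rceil$, so that $1\le k\le N$. The function $x^2-N(N-x)$ is increasing for $x\ge0$, and it vanishes at $x=N\Phi$ because $\Phi^2+\Phi=1$. Hence

$$
(k-1)^2<N(N-k+1),\qquad k^2\ge N(N-k). \tag{1}
$$

Adding $k-1\le N$ to the first inequality gives $k(k-1)<N(N-k+2)$, that is, $g(k-1)<f(k)$. So Lemma 2 with $t=k-1$ yields $R_{A_{k-1}}\le f(k)$.

If $k<N$, the second inequality gives $(k+1)^2>N(N-k)$, that is, $g(k+1)>f(k+1)$. So Lemma 1 with $t=k+1$ yields $R\ge f(k+1)$. This also holds if $k=N$, since then $f(k+1)<1$.

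Combining these two bounds with both lemmas at $t=k$, we get

$$
\begin{aligned}
\max\bigl\{f(k+1),\min\{f(k),g(k)\}\bigr\}
&\le R\le\min\{R_{A_{k-1}},R_{A_k}\}\\
&\le\min\bigl\{f(k),\max\{f(k+1),g(k)\}\bigr\}.
\end{aligned}
$$

The two ends are equal: each is the point of the interval $[f(k+1),f(k)]$ nearest to $g(k)$. The left end is the formula in the theorem. It is attained by $A_k$ if $g(k)\le f(k)$, and by $A_{k-1}$ otherwise. $\square$

## 5. Concluding Remarks

The proof explains the shape of the formula: $R$ is the median of $f(k+1)$, $g(k)$, and $f(k)$. The constant $\Phi$ serves only to locate the crossing of $f$ and $g$.

The authors of [2] asked whether their tuple of classes has a single description valid for all $N$. For our algorithm, the corresponding question has a simple answer. By (1), the inequality $t^2\le N(N+1-t)$ holds at $t=k-1$ and fails at $t=k+1$. At $t=k$ it says exactly that $g(k)\le f(k)$. The threshold chosen in Section 4.3 is therefore the largest integer satisfying this inequality. Thus, for every positive integer $N$, Algorithm $A_t$ is an optimal deterministic algorithm when

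$$
t=\left\lfloor\frac{\sqrt{5N^2+4N}-N}{2}\right\rfloor .
$$

## References

[1] K. Iwama and S. Taketomi, "Removable online knapsack problems," Proc. ICALP 2002, LNCS, vol. 2380, pp. 293–305, 2002.

[2] H. Fujiwara, K. Hanji, and H. Yamamoto, "Online removable knapsack problem for integer-sized unweighted items," IEICE Trans. Fundamentals, 2022.

[3] X. Han, Y. Kawase, K. Makino, and H. Yokomaku, "Online knapsack problems with a resource buffer," arXiv:1909.10016, 2019.

[4] H.-J. Böckenhauer, J. Dreier, F. Frei, and P. Rossmanith, "Advice for online knapsack with removable items," arXiv:2005.01867, 2020.

[5] D. Fotakis, L. Gourvès, A. Pagourtzis, and P. Patsilinakos, "Leveraging recourse and size bounds for online knapsack with removable items," arXiv:2610.40290, 2026.

[6] J. M. Moore, "An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs," Management Science, vol. 15, no. 1, pp. 102–109, 1968.
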